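\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
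\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bzero}{\boldsymbol{0}}

\title{Simple proofs for lack of fit tests in paired comparison data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Whether cardinal paired comparisons can be explained by differences of merits is naturally tested with the residual sum of squares. Singh and Davidov (2026) describe the distribution of this statistic, under the null and under alternatives, on fixed and on growing comparison graphs. We give short, self--contained proofs. For a fixed number of items, one bound along a spanning tree handles every growth regime and reduces the weighted chi--square limits to ordinary ones. For a growing number of items, Pythagoras' theorem and Lindeberg's theorem replace the limit theory of quadratic forms. One error distribution escapes this argument, and it is handled by an elementary bound on the hyperbolic cosine. Some of the original assertions, including the centering of the normal limit, need correction. We prove the corrected statements under the original moment assumptions and show by example that the corrections are needed.

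\medskip
\noindent\underline{Key-Words}: Central limit theorem, Cyclicality, Least squares, Orthogonal projection.
\end{abstract}

\section{Introduction} \label{sec:intro}

Paired comparison data are commonly summarized by assigning a merit to each item and ranking the items by merit. Such a summary is misleading when preferences run in cycles. Tests for cycles go back to \citet{kendall1940} for binary outcomes and to \citet{scheffe1952} for cardinal ones. Recently \citet{SD}, henceforth SD, studied such tests on unbalanced and on growing comparison graphs.

Their setting is the following. There are $K$ items, and the pair $(i,j)$, $i<j$, is compared $n_{ij}$ times, with outcomes
\begin{equation*}
Y_{ijk}=\nu_{ij}+\epsilon_{ijk},\qquad k=1,\ldots,n_{ij}.
\end{equation*}
The pairs with $n_{ij}>0$ form the edge set $\cE$ of the comparison graph $\mathcal{G}$, which is assumed to be connected. Let $\mathcal{L}$ be the space of profiles $\bnu=(\nu_{ij})_{i<j}$ of the form $\nu_{ij}=\mu_i-\mu_j$, and let $\mathcal{C}$ be its orthogonal complement. Accordingly, write $\bnu=\bnu_{\rm linear}+\bnu_{\rm cyclic}$. Lack of fit (LOF) means that $\bnu_{\rm cyclic}\ne\bzero$. It is measured by the sum of squared residuals left after the merits $\mu_i$ are fitted by least squares.

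The main result of SD is the distribution of this statistic. It comes in three parts: their Theorems 2.1 and 2.2 for fixed $K$, and their Theorem 3.1 for $K\to\infty$. The first two are derived from generalized inverses and spectral decompositions, with separate arguments for the null and the alternative. For the third, SD invoke the central limit theorem (CLT) for quadratic forms of \citet{dejong1987}. We know of no other proof of the result as a whole. This paper proves all three parts, under the same theorem numbers. Its contributions are:
\begin{enumerate}
\item For fixed $K$, a single argument covers all growth regimes, the null and the local alternatives (Theorem \ref{thm:fixed}). Apart from designs with oscillating sample sizes, it shows that all the weights in the limits of SD equal the error variance.
\item For growing $K$, asymptotic normality is proved without any limit theorem for dependent variables (Theorem \ref{thm:growing}). The statistic is a sum of about $K^2/2$ independent squares, minus a term whose variance is only of order $K$.
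\item Some assertions of SD are false as printed. Their limiting covariance matrices need not exist, and their noncentral limit can fail for oscillating designs. Their normal limit is wrongly centered, and for non--normal errors it requires that no single pair dominate. We give counterexamples, and prove that the last requirement is necessary as well as sufficient (Proposition \ref{prop:necessary}).
\end{enumerate}

Sections \ref{sec:fixed} and \ref{sec:growing} treat fixed and growing graphs, respectively. Section \ref{sec:examples} contains the counterexamples and Section \ref{sec:discussion} a brief discussion. The proofs are collected in Appendix \ref{sec:proofs}.

\section{The LOF statistic in fixed comparison graphs} \label{sec:fixed}

The least squares fit is an orthogonal projection of the edge means; see \citet{jiang2011} for its geometry and \citet{singh2025} for its statistical properties. The following assumption is in force throughout the paper.

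\begin{condition} \label{cond:iid}
The errors are independent draws from one fixed distribution with mean $0$ and variance $\sigma^2\in(0,\infty)$.
\end{condition}

We index vectors by the edges $e=(i,j)\in\cE$, and so omit the zero rows and columns that SD keep for unobserved pairs. Let $\overline{Y}_e$ be the sample mean on $e$, and put $n=\sum_e n_e$, $\bD={\rm diag}(n_e)$ and $(\bB\bmu)_{ij}=\mu_i-\mu_j$. The least squares estimator $\widehat{\bmu}$ minimizes $\sum_e n_e(\overline{Y}_e-(\bB\bmu)_e)^2$. The statistics of SD are
\begin{equation*}
R_n^{(s)}=\sum_{e\in\cE_s}n_e\big(\overline{Y}_e-(\bB\widehat{\bmu})_e\big)^2,\qquad s\in\{1,2,3\},
\end{equation*}
where $\cE_1=\cE$, $\cE_2=\{e:n_e\to\infty\}$ and $\cE_3=\{e:n_e/n\text{ has a positive limit}\}$. Limits are taken as $n\to\infty$ with $\mathcal{G}$ fixed.

Let $\bP_n$ be the orthogonal projection onto the range of $\bD^{1/2}\bB$. It has rank $K-1$ because $\mathcal{G}$ is connected. Let $\bPi_s$ be the projection onto the coordinates in $\cE_s$. The variables
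\[
x_e=\sqrt{n_e}\,(\overline{Y}_e-\nu_e)/\sigma
\]
are independent with mean $0$ and variance $1$. The vector of weighted residuals is $(\bI-\bP_n)(\sigma\bx+\bD^{1/2}\bnu)$, and $\bI-\bP_n$ annihilates $\bD^{1/2}\bnu_{\rm linear}$. Hence
\begin{equation} \label{eq:residual}
R_n^{(s)}=\big\|\bPi_s(\bI-\bP_n)(\sigma\bx+\bD^{1/2}\bnu_{\rm cyclic})\big\|^2 .
\end{equation}
The matrix $\bPi_s(\bI-\bP_n)$ is the one that SD call $\bQ_s$. Following them, put $\bOmega_1=\sigma^2\bQ_1\bQ_1^\top$. For $s\in\{2,3\}$ put $\bOmega_s=\sigma^2\lim\bQ_s\bQ_s^\top$ and $\bXi_s=\lim\bPi_s\bD/n$, whenever these limits exist.

SD express their results through the law of $\sum_i\lambda_i(Z_i+\phi_i)^2$, which we denote by $F(\bOmega,\bu)$. Here the $Z_i$ are independent standard normal variables, the $\lambda_i$ are the nonzero eigenvalues of $\bOmega$, and the $\phi_i$ are the coordinates of $(\bOmega^+)^{1/2}\bu$ along corresponding orthonormal eigenvectors. If $\bH$ is an orthogonal projection of rank $r$ and $\bZ$ is a standard normal vector, then using an orthonormal basis of the range of $\bH$ gives
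\begin{equation} \label{eq:chisq}
\|\bH(\sigma\bZ+\bu)\|^2\ \sim\ F(\sigma^2\bH,\bu)=\sigma^2\chi^2_r\big(\|\bH\bu\|^2/\sigma^2\big),
\end{equation}
where the argument of $\chi^2_r$ is the noncentrality parameter. Finally, for a given $\bdelta\in\mathcal{C}$ and a diagonal matrix $\bW$ of nonnegative weights, let
\[
\Delta(\bW)=\min_{\bmu}\|\bW^{1/2}(\bdelta-\bB\bmu)\|^2,\qquad\text{and put}\qquad r_s=|\cE_s|-(K-1).
\]

\begin{theorem} \label{thm:normal}
Let the errors be normal, and let $\bnu=\bl+\bdelta$ with $\bl\in\mathcal{L}$ and $\bdelta\in\mathcal{C}$. Then
\[
R_n^{(1)}\ \sim\ F(\bOmega_1,\bD^{1/2}\bdelta)=\sigma^2\chi^2_{r_1}\big(\Delta(\bD)/\sigma^2\big).
\]
In particular, $R_n^{(1)}\sim\sigma^2\chi^2_{r_1}$ under the null.
\end{theorem}

Theorem \ref{thm:normal} and its proof are classical linear model theory \citep{cochran1934}, and we claim no novelty for them. The balanced complete case is due to \citet{scheffe1952}, and an analogous statistic is used in network meta--analysis \citep{krahn2013}. Our $\bOmega_1$ is the matrix defined in the appendix of SD. The expanded formula in their statement has outer factors $(\bD^+)^{1/2}$, which should read $\bD^{1/2}$.

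For other error distributions some of the counts must grow. Let $m_n=\max_{\mathcal{T}}\min_{e\in\mathcal{T}}n_e$, where $\mathcal{T}$ runs over the spanning trees of $\mathcal{G}$.

\begin{condition} \label{cond:tree}
$m_n\to\infty$.
\end{condition}

\begin{condition} \label{cond:gap}
$n_e/m_n\to0$ for every edge $e\notin\cE_s$.
\end{condition}

For $s=2$, SD assume that the counts diverge on some spanning tree. For $s=3$, they assume that the smallest count on some spanning tree is asymptotic to $cn$ with $c>0$. Either assumption implies Condition \ref{cond:tree}. Under their assumptions, Condition \ref{cond:gap} excludes only oscillating designs. Indeed, it holds for $s=2$ if the counts are nondecreasing in $n$, since the counts outside $\cE_2$ are then bounded. It holds for $s=3$ if the proportions $n_e/n$ converge, since the counts outside $\cE_3$ are then $o(n)$.

\begin{theorem} \label{thm:fixed}
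Assume Conditions \ref{cond:iid} and \ref{cond:tree}. Let $s\in\{2,3\}$ and $\bnu=\bl+n^{-1/2}\bdelta$, with $\bl\in\mathcal{L}$ and a fixed $\bdelta\in\mathcal{C}$.
\begin{enumerate}
\item[(i)] Along any subsequence on which $\bP_n\to\bP$ and $\bD/n\to\bTheta$,
\begin{equation} \label{eq:limit}
R_n^{(s)}\Rightarrow\big\|\bPi_s(\bI-\bP)(\sigma\bZ+\bTheta^{1/2}\bdelta)\big\|^2 .
\end{equation}
\item[(ii)] If $\bdelta=\bzero$ and $\bOmega_s$ exists, then $R_n^{(s)}\Rightarrow F(\bOmega_s,\bzero)$.
\item[(iii)] Suppose that Condition \ref{cond:gap} holds. If $\bdelta=\bzero$, then $R_n^{(s)}\Rightarrow\sigma^2\chi^2_{r_s}$. For any $\bdelta$, if $\bXi_s$ exists, then
\[
R_n^{(s)}\Rightarrow\sigma^2\chi^2_{r_s}\big(\Delta(\bXi_s)/\sigma^2\big).
\]
This law equals $F(\bOmega_s,\bXi_s^{1/2}\bdelta)$ whenever $\bOmega_s$ exists.
\end{enumerate}
\end{theorem}

Since $\bP_n$ and $\bD/n$ are bounded, part (i) lists every limit that can arise under the hypotheses of SD. Parts (ii) and (iii) give the limits they state. Section \ref{sec:oscillating} shows that $\bOmega_s$ need not exist and that Condition \ref{cond:gap} cannot be dropped from (iii). Part (iii) also shows that the critical values are multiples of chi--square quantiles, so they need not be simulated.

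\section{The LOF statistic in growing comparison graphs} \label{sec:growing}

Now let $K\to\infty$, with $K\ge3$, and suppose that each of the $N=\binom{K}{2}$ pairs is compared $m$ times. Both $\bnu$ and $m$ may depend on $K$. The statistic and the size of the departure from the null are
\[
R_{m,K}=\frac1N\sum_e\big(\overline{Y}_e-(\bB\widehat{\bmu})_e\big)^2,\qquad \psi_K^2=\frac1N\|\bnu_{\rm cyclic}\|^2 .
\]
It is convenient to rescale, and to work with
\[
T=mNR_{m,K}/\sigma^2,\qquad \ba=\sqrt{m}\,\bnu_{\rm cyclic}/\sigma .
\]
As all counts are equal, $\bP_n$ is now the orthogonal projection $\bP$ onto $\mathcal{L}$, and $\bP\ba=\bzero$. By \eqref{eq:residual} and Pythagoras' theorem,
\begin{equation} \label{eq:pythagoras}
T=\|(\bI-\bP)(\ba+\bx)\|^2=\sum_e(a_e+x_e)^2-\|\bP\bx\|^2 .
\end{equation}
The sum has $N$ independent terms. All the dependence is confined to the last term, which involves only $K-1$ dimensions.

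\begin{condition} \label{cond:fourth}
The error distribution has a finite fourth moment.
\end{condition}

Under Condition \ref{cond:fourth} write $\tau^2=\Var(T)$, $\gamma=\E(x_e^3)$ and $v=\Var(x_e^2)$. Also put $h=1-2/K$. We shall see that
\begin{align}
\tau^2&=h^2(v-\gamma^2)N+\|h\gamma\bone+2\ba\|^2+2h(K-1), \label{eq:variance}\\
\tau^2&\asymp vN+K+\|\ba\|^2, \label{eq:order}
\end{align}
where $\bone$ is the vector of ones and $\asymp$ means that the ratio lies between two positive absolute constants.

\begin{condition} \label{cond:max}
$\max_e a_e^2=o(\tau^2)$.
\end{condition}

Condition \ref{cond:max} says that no single pair carries a fixed share of the variance. It is automatic under the null. For fixed $m$, \eqref{eq:order} shows that it holds whenever the entries of $\bnu_{\rm cyclic}$ are uniformly $o(\sqrt{K})$.

\begin{theorem} \label{thm:growing}
Assume Condition \ref{cond:iid} and let $K\to\infty$.
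\begin{enumerate}
\item[(i)] We have $\E(R_{m,K})=\psi_K^2+h\sigma^2/m$ and $R_{m,K}/(\psi_K^2+\sigma^2/m)\xrightarrow{p}1$. In particular, for fixed $m$, $R_{m,K}\xrightarrow{p}\lim\psi_K^2+\sigma^2/m$ whenever the limit exists.
\item[(ii)] Under Condition \ref{cond:fourth}, relations \eqref{eq:variance} and \eqref{eq:order} hold. If, in addition, either Condition \ref{cond:max} holds or the errors are normal, then
\begin{equation} \label{eq:clt}
\frac{R_{m,K}-(\psi_K^2+h\sigma^2/m)}{\sqrt{\Var(R_{m,K})}}\Rightarrow\mathcal{N}(0,1).
\end{equation}
\item[(iii)] For normal errors,
\[
\Var(R_{m,K})=V_0+\frac{4\psi_K^2\sigma^2}{mN},\qquad\text{where}\qquad V_0=\frac{2\sigma^4}{m^2N^2}\binom{K-1}{2}.
\]
The test that rejects when $R_{m,K}>h\sigma^2/m+z_{1-\alpha}\sqrt{V_0}$ has power
\[
1-\Phi\big(z_{1-\alpha}-\psi_K^2/\sqrt{V_0}\big)+o(1),
\]
where $\Phi$ is the standard normal distribution function and $\Phi(z_{1-\alpha})=1-\alpha$.
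\end{enumerate}
\end{theorem}

SD state \eqref{eq:clt} with $1$ in place of $h$ and without Condition \ref{cond:max}. The next result shows that this condition cannot be weakened.

\begin{proposition} \label{prop:necessary}
Let $m$ be fixed, and let the errors be non--normal and satisfy Conditions \ref{cond:iid} and \ref{cond:fourth}. If $(T-b_K)/\tau\Rightarrow\mathcal{N}(0,1)$ for some constants $b_K$, then Condition \ref{cond:max} holds.
\end{proposition}

The ratio displayed by SD equals the ratio in \eqref{eq:clt} minus $(K-1)/\tau$. For fixed $m$, their limit therefore holds if and only if the hypotheses of \eqref{eq:clt} hold and $K/\tau\to0$. Thus Theorem \ref{thm:growing} contains every case in which their statement is true. The null is not such a case, because there $\tau=O(K)$.

\medskip

General CLTs for quadratic and linear--quadratic forms, such as those of \citet{dejong1987} and \citet{kelejian2001}, rest on martingale limit theory. Here it is enough to discard the off--diagonal part of $\|\bP\bx\|^2$ in \eqref{eq:pythagoras}. This is the familiar treatment of the residual variance in a regression with few parameters, and an instance of the projection method of \citet{hajek1968}. What makes it work under every alternative is the lower bound in \eqref{eq:order}.

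The only exception is $v=0$, that is, $m=1$ and errors equal to $\pm\sigma$. With $\bnu=\bzero$, $T$ is then an affine function of the number of cyclic triads in a uniform random tournament. The asymptotic normality of that number is due to \citet{moran1947}. \citet{chatterjee2026} recover it from the theory of generalized $U$--statistics, and \citet{luo2026} give a null CLT for random signs on general graphs. We treat this case, with alternatives included, by the Hubbard--Stratonovich transform \citep{hubbard1959}. Gaussian transforms of this kind are a standard route to limit theorems for spin systems \citep{ellis1978}, and \citet{mckay1990} counts regular tournaments with a related integral.

\begin{remark} \label{rem:local}
{\rm The localized limit in Theorem 3.2 of SD also follows, with the corresponding change of centering. Let $m=1$, and let $\bnu_{\rm cyclic}$ be supported on the pairs within a set of $J$ items, where $J\to\infty$ and $J=o(K)$. The restriction of $\bnu$ to these items has the same cyclic component. By \eqref{eq:order}, $\Var(R_{1,K})/\sigma^4\asymp vK^{-2}+K^{-3}+\|\ba\|^2K^{-4}$, and likewise with $J$ in place of $K$. Hence $\Var(R_{1,K})=o(\Var(R_{1,J}))$. Consequently, whenever \eqref{eq:clt} holds on the $J$ items,
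\[
\frac{R_{1,J}-R_{1,K}-\{\psi_J^2-\psi_K^2-2\sigma^2(1/J-1/K)\}}{\sqrt{\Var(R_{1,J})}}\Rightarrow\mathcal{N}(0,1).
\]}
\end{remark}

\section{Illustrative examples} \label{sec:examples}

The following examples account for the differences between our statements and those of SD.

\subsection{Oscillating designs} \label{sec:oscillating}

Let $\mathcal{G}$ be a triangle, so that $\bI-\bP_n$ projects onto the line spanned by $(n_{12}^{-1/2},-n_{13}^{-1/2},n_{23}^{-1/2})$. Take $n=5\cdot3^t$ for $t=1,2,\ldots$, and let $(n_{12},n_{13},n_{23})/n$ alternate between $(1,1,3)/5$ and $(1,2,2)/5$. Both spanning tree assumptions of SD hold, $\cE_2=\cE$ and $\cE_3=\{(1,2)\}$. The first diagonal entry of $\bI-\bP_n$ alternates between $3/7$ and $1/2$, so neither $\bOmega_2$ nor $\bOmega_3$ exists. Under the null, Theorem \ref{thm:fixed} still gives $R_n^{(2)}\Rightarrow\sigma^2\chi^2_1$. In contrast, $R_n^{(3)}$ has the two limit points $(3/7)\sigma^2\chi_1^2$ and $(1/2)\sigma^2\chi_1^2$.

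Next, alternate between $(1,1,3)/5$ and $(1,3,1)/5$, and take $\bdelta=(1,-1,1)$. Now $\bOmega_3$ and $\bXi_3$ exist, but Condition \ref{cond:gap} fails for $s=3$. By \eqref{eq:limit},
\[
R_n^{(3)}\Rightarrow\Big(\sigma\sqrt{3/7}\,Z+\frac{9}{7\sqrt5}\Big)^2 .
\]
The law $F(\bOmega_3,\bXi_3^{1/2}\bdelta)$ is different: it has $1/\sqrt5$ in place of $9/(7\sqrt5)$.

\subsection{Large complete graphs}

Under the null with normal errors, $T\sim\chi^2_r$ with $r=N-(K-1)=\binom{K-1}{2}$. The ratio displayed by SD is then
\[
\frac{T-N}{\sqrt{2r}}=\frac{T-r}{\sqrt{2r}}-\sqrt{\frac{K-1}{K-2}}\ \Rightarrow\ \mathcal{N}(-1,1).
\]
A one--sided test of nominal level $0.05$ based on it has limiting level $1-\Phi(z_{0.95}+1)\approx0.004$.

Finally, fix $m$ and a non--normal error distribution with a finite fourth moment. Let $\nu_{12}=\nu_{23}=-\nu_{13}=K$, with all other entries zero. This profile is cyclic and $\psi_K^2\to6$. Both $\max_ea_e^2$ and $\tau^2$ are of order $K^2$, so by Proposition \ref{prop:necessary} no centering yields a standard normal limit.

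\section{Discussion} \label{sec:discussion}

Both arguments use very little about the least squares projection. On a fixed graph, rarely compared pairs have vanishing leverage, so deleting their residuals leaves a projection in the limit. On a growing graph, the projection has small rank relative to the number of pairs. Fitting the merits then shifts the mean of $T$ by $K-1$, which matters, but contributes only $O(K)$ to its variance.

Completeness of the graph is used in an essential way only for two--valued errors. Consider any connected graph with $N$ edges and $m=1$, and take $\ba=(\bI-\bP_n)\bnu/\sigma$. Decomposition \eqref{eq:split} below holds with $h$ replaced, edge by edge, by $1-(\bP_n)_{ee}$. Its parts satisfy $\Var(S_1)\ge(v-\gamma^2)(N-2K)$ and $\Var(S_2)\le2K$, and $v>\gamma^2$ unless the errors take only two values. For all other errors, Case 1 of the proof therefore applies under Conditions \ref{cond:fourth} and \ref{cond:max} as soon as $N/K\to\infty$. We do not treat Theorem 3.3 of SD, in which the graph is itself random, or their results on detectability.

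\appendix

\section{Proofs} \label{sec:proofs}

We use the weak law of large numbers and the Lindeberg and Lyapunov CLTs, all for independent summands. We also use the continuity theorem for moment generating functions in the following form: if $\E(e^{tX_K})\to e^{t^2/2}$ for every $t>0$, then $X_K\Rightarrow\mathcal{N}(0,1)$ \citep{mukherjea2006}.

\subsubsection*{Proof of Theorem \ref{thm:normal}:}
\begin{proof}
The vector $\bx$ is standard normal, $\bQ_1=\bI-\bP_n$ is an orthogonal projection of rank $r_1$, and $\|(\bI-\bP_n)\bD^{1/2}\bdelta\|^2=\Delta(\bD)$. Apply \eqref{eq:chisq} to \eqref{eq:residual}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:fixed}:}
\begin{proof}
Let $\bu=\bD^{1/2}\bB\bmu$ be a unit vector. On each edge $(i,j)$ of a spanning tree attaining $m_n$ we have $|\mu_i-\mu_j|\le m_n^{-1/2}$. Any two items are joined by at most $K-1$ such edges, so
\[
|u_e|\le(K-1)\sqrt{n_e/m_n}\qquad\text{for every }e\in\cE .
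\]
The maximum of $|u_e|$ over these unit vectors is the length of column $e$ of $\bP_n$. Therefore
\begin{equation} \label{eq:leverage}
\text{column $e$ of $\bP_n$ tends to zero whenever $n_e/m_n\to0$.}
\end{equation}

(i) It suffices to consider further subsequences on which each $n_e$ is either constant or divergent. An edge with a constant count lies outside $\cE_s$, so by \eqref{eq:leverage} its column of $\bPi_s(\bI-\bP)$ is zero. Since $x_e$ has variance $1$, its contribution to \eqref{eq:residual} vanishes in probability. The remaining $x_e$ converge to independent standard normal variables by the CLT. Slutsky's theorem applied to \eqref{eq:residual} gives \eqref{eq:limit}.

Every subsequence contains one of the kind considered in (i). For (ii) and (iii) it is thus enough to identify the law in \eqref{eq:limit}.

(ii) The vector in \eqref{eq:limit} is centered normal with covariance $\sigma^2\bPi_s(\bI-\bP)\bPi_s=\bOmega_s$. Its squared length has law $F(\bOmega_s,\bzero)$.

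(iii) The limit $\bP$ is an orthogonal projection of trace $K-1$. By \eqref{eq:leverage}, its rows and columns outside $\cE_s$ vanish. Hence $\bH=\bPi_s(\bI-\bP)=\bPi_s-\bP$ is an orthogonal projection of rank $r_s$, and $\bOmega_s=\sigma^2\bH$ if $\bOmega_s$ exists. Now \eqref{eq:chisq} applies, and only the noncentrality remains to be found. It is zero if $\bdelta=\bzero$. If $\bXi_s$ exists, then $\bTheta=\bXi_s$, because $n_e/n\le n_e/m_n\to0$ outside $\cE_s$. Consequently
\[
\|\bH\bXi_s^{1/2}\bdelta\|^2=\|(\bI-\bP)\bXi_s^{1/2}\bdelta\|^2=\lim\Delta(\bD/n)=\Delta(\bXi_s).
\]
In the last step, the upper bound follows by inserting a minimizer for $\Delta(\bXi_s)$. The lower bound holds because, for each $\eta>0$, eventually $\bD/n\ge(1-\eta)\bXi_s$ entrywise.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:growing}:}

The following remark is needed only if $m$ varies with $K$.

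\begin{remark} \label{rem:ui}
{\rm The common law of the $x_e$ depends only on $m$, and tends to $\mathcal{N}(0,1)$ as $m\to\infty$. Moreover $\E(x_e^2)=1$ and, under Condition \ref{cond:fourth},
\[
\E(x_e^4)-1=v=2(1-1/m)+\Var(\epsilon_{ijk}^2/\sigma^2)/m .
\]
Thus the second and fourth moments converge to those of the limit. It follows that $x_e^2$ and, under Condition \ref{cond:fourth}, $x_e^4$ are uniformly integrable over $m$ \citep[Theorem 3.6]{billingsley1999}. Note also that $v\ge1$ for all $m\ge2$.}
\end{remark}

\begin{proof}
Put $d=K-1$. Since $\bB^\top\bB=K\bI-\bone\bone^\top$ and $\bB\bone=\bzero$, we have $\bP=\bB\bB^\top/K$. Hence
\begin{equation} \label{eq:P}
P_{ee}=\frac2K,\qquad \sum_{e,f}P_{ef}^2={\rm tr}\,\bP=d,\qquad \|\bP\bone\|^2=\frac1K\sum_{k=1}^K(K+1-2k)^2=\frac{K^2-1}{3}\ge\frac{2N}{3}.
\end{equation}

(i) By \eqref{eq:pythagoras}, $T=\|\ba\|^2+2\ba^\top\bx+\|\bx\|^2-\|\bP\bx\|^2$, so $\E(T)=\|\ba\|^2+N-d=\|\ba\|^2+hN$. The term $\ba^\top\bx$ has mean zero and standard deviation $\|\ba\|=o(N+\|\ba\|^2)$. The nonnegative term $\|\bP\bx\|^2$ has mean $d=o(N)$. Finally, $\|\bx\|^2/N\xrightarrow{p}1$ by the weak law and Remark \ref{rem:ui}. Thus $T/(N+\|\ba\|^2)\xrightarrow{p}1$, and rescaling gives (i).

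\medskip

(ii) Separating the diagonal of $\bP$ in \eqref{eq:pythagoras} gives
\begin{equation} \label{eq:split}
T-\E(T)=S_1-S_2,\qquad S_1=\sum_ey_e,\qquad S_2=\sum_{e\ne f}P_{ef}x_ex_f,
\end{equation}
where the variables $y_e=h(x_e^2-1)+2a_ex_e$ are independent. The sums $S_1$ and $S_2$ are uncorrelated, and
\[
\Var(y_e)=h^2(v-\gamma^2)+(h\gamma+2a_e)^2,\qquad \Var(S_2)=2\sum_{e\ne f}P_{ef}^2=2hd .
\]
This proves \eqref{eq:variance}. The Cauchy--Schwarz inequality gives $\gamma^2\le v$, and with it the upper bound in \eqref{eq:order}. For the lower bound, $\bP\ba=\bzero$ and \eqref{eq:P} yield
\[
\|h\gamma\bone+2\ba\|^2\ge\|\bP(h\gamma\bone+2\ba)\|^2\ge\tfrac23h^2\gamma^2N .
\]
Hence $\tau^2\ge\frac23h^2vN+2hd$, where $h\ge1/3$. Also $2\|\ba\|\le\tau+\sqrt{vN}$ by \eqref{eq:variance} and the triangle inequality. This proves \eqref{eq:order}, and in particular $\tau\to\infty$.

Assume Condition \ref{cond:max}; normal errors without this condition are treated in (iii). We must show that $(T-\E(T))/\tau\Rightarrow\mathcal{N}(0,1)$. By Remark \ref{rem:ui}, the values of $K$ split into at most two subsequences, one for each of the following cases.

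\medskip

\emph{Case 1: $v$ is bounded away from zero.} By \eqref{eq:order}, $N+\|\ba\|^2=O(\tau^2)$. So $\Var(S_2)=O(K)=o(\tau^2)$, and it suffices to check Lindeberg's condition for $S_1$. By the Cauchy--Schwarz inequality, $y_e^2\le c_e\xi_e$, where $c_e=1+4a_e^2$ and $\xi_e=(x_e^2-1)^2+x_e^2$. We have $\sum_ec_e=O(\tau^2)$ and $c_*=\max_ec_e=o(\tau^2)$. The $\xi_e$ are identically distributed and uniformly integrable. Hence, for every $\eta>0$,
\[
\frac1{\tau^2}\sum_e\E\big\{y_e^2\,\mathbb{I}(y_e^2>\eta\tau^2)\big\}\le\frac{\sum_ec_e}{\tau^2}\,\E\big\{\xi_{12}\,\mathbb{I}(\xi_{12}>\eta\tau^2/c_*)\big\}\to0 .
\]

\emph{Case 2: $v=0$.} Now the $x_e$ are fair signs. Thus $\E(T)-T=\|\bP\bx\|^2-d-2\ba^\top\bx$ and $\tau^2=4\|\ba\|^2+2hd$. Fix $t>0$, put $\theta=2t/\tau\to0$, and take $K$ so large that $\theta<1$. Let $\bG=\bP\bZ$ be a standard normal vector in $\mathcal{L}$, independent of $\bx$. Then $e^{\theta\|\bP\bx\|^2/2}=\E(e^{\sqrt\theta\,\bG^\top\bx}\mid\bx)$, and averaging over the signs first gives
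\[
M(t):=\E\,e^{t(\E(T)-T)/\tau}=e^{-\theta d/2}\,\E\prod_e\cosh(\sqrt\theta\,G_e-\theta a_e).
\]
Write $\cosh u=e^{u^2/2-\rho(u)}$. Integrating $u-u^3/3\le\tanh u\le u$, valid for $u\ge0$, shows that $0\le\rho(u)\le u^4/12$. Since $\bG$ is orthogonal to $\ba$, the squares of the arguments of $\cosh$ add up to $\theta\|\bG\|^2+\theta^2\|\ba\|^2$. Multiplying the density of $\bG$ by $e^{\theta\|\bG\|^2/2}$ turns it into $(1-\theta)^{-d/2}$ times the density of $\bG/\sqrt{1-\theta}$. Therefore
\[
M(t)=A\,\E\,e^{-\sum_e\rho(U_e)},\qquad A=\frac{e^{\theta^2\|\ba\|^2/2-\theta d/2}}{(1-\theta)^{d/2}},\qquad U_e=\sqrt{\frac{\theta}{1-\theta}}\,G_e-\theta a_e .
\]
For the first factor, $4\|\ba\|^2+2d=\tau^2+O(1)$ and $d\theta^2=O(1)$, so
\[
\log A=\frac{\theta^2}{8}\big(4\|\ba\|^2+2d\big)+O(d\theta^3)\to\frac{t^2}{2}.
\]
The second factor lies between $1-\sum_e\E(U_e^4)/12$ and $1$. As $G_e\sim\mathcal{N}(0,2/K)$,
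\[
\sum_e\E(U_e^4)\le8\Big\{\frac{12N\theta^2}{K^2(1-\theta)^2}+\theta^4\|\ba\|^2\max_ea_e^2\Big\}=O\Big(\frac{1+\max_ea_e^2}{\tau^2}\Big)\to0 .
\]
Thus $M(t)\to e^{t^2/2}$ for every $t>0$. The continuity theorem and the symmetry of the normal law give \eqref{eq:clt}.

\medskip

(iii) By \eqref{eq:chisq} and \eqref{eq:pythagoras}, $T\sim\chi_r^2(\|\ba\|^2)$ with $r=\binom{K-1}{2}$. So $\tau^2=2r+4\|\ba\|^2$, which rescales to the stated variance. With $c^2=\|\ba\|^2/r$, the variable $T-\E(T)$ is distributed as a sum of $r$ independent copies of $Z^2-1+2cZ$. Each copy has variance $2+4c^2$ and fourth moment $O(1+c^4)$. The Lyapunov ratio is therefore $O(1/r)$, and \eqref{eq:clt} holds for every sequence $\ba$.

The test rejects when $T>r+z_{1-\alpha}\sqrt{2r}$. Put $\beta=\|\ba\|^2/\sqrt{2r}=\psi_K^2/\sqrt{V_0}$. Convergence of distribution functions to $\Phi$ is uniform, so the power is
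\[
1-\Phi\bigg(\frac{z_{1-\alpha}-\beta}{(1+4\beta/\sqrt{2r})^{1/2}}\bigg)+o(1).
\]
Along subsequences on which $\beta$ is bounded, the denominator tends to $1$. Along those on which $\beta\to\infty$, both this expression and $1-\Phi(z_{1-\alpha}-\beta)$ tend to $1$. In either case their difference tends to zero.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:necessary}:}
\begin{proof}
We use the theorem of \citet{cramer1936}: if a sum of two independent variables is normal, then each of them is normal or constant. Suppose that Condition \ref{cond:max} fails. Since $\|\ba\|=O(\tau)$, along a subsequence there are edges $e=e_K$ with $2a_e/\tau\to c$, where $c$ is finite and nonzero. Apart from $2a_ex_e$, the terms of \eqref{eq:split} that involve $x_e$ are $h(x_e^2-1)$ and $-2x_e\sum_{f\ne e}P_{ef}x_f$. Both have mean zero and bounded variance, while $\tau\to\infty$. Hence
\[
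(T-b_K)/\tau=c\,x_e+X_K+o_p(1),
\]
where $X_K$ is independent of $x_e$. The left side converges and the law of $x_e$ is fixed, so $X_K$ is tight. Passing to a further subsequence, we find that a standard normal variable is distributed as the sum of $c\,x_e$ and an independent variable. By Cram\'er's theorem $x_e$ is normal. Since $x_e$ is a multiple of a sum of $m$ independent errors, the same theorem shows that the errors are normal, a contradiction.
\end{proof}

\end{document}
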